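# A short proof of consistency for assisted estimation of Gaussian graphical models, with corrected sample size constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian graphical models (GGMs) for gene expressions can be built with or without conditioning on regulators. Yi et al. (2021) estimate the two models jointly and state a theorem on support recovery and entrywise error for the support-restricted likelihood estimates. In this article, we give a short, self-contained proof of its conclusions. The proof treats both models at once and rests on one exact matrix identity and the intermediate value theorem. A two-gene example shows that the theorem is false with its printed sample size constants, so we replace them by explicit scale-invariant ones. For Gaussian data with an invertible restricted Hessian, we keep the sample size order (squared degree times log dimension) and the probability, and sharpen the error bounds. Exact recovery of the expression-only graph requires the hierarchy assumed by Yi et al. Under their signal and tuning conditions and two additions, neither of which can simply be dropped, the estimates also form a strict local minimizer of the penalized objective.

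**KEYWORDS** continuity argument, graphical models, oracle estimate, support recovery

## 1 | INTRODUCTION

Gene networks are often described through the zeros of a precision matrix. Two constructions are common. The gene-expression-only model (GeO-GGM) uses the marginal distribution of the expressions, and the gene-expression-regulator model (GeR-GGM) uses their distribution given the regulators (Yuan & Zhang, 2014). Yi et al. (2021) argue that the edges of the second model should be among those of the first. They enforce this hierarchy with a sparse group version of the minimax concave penalty (MCP; Zhang, 2010), and their Theorem 1 is the consistency result for this approach.

The standard route to such results is due to Ravikumar et al. (2011). One expands the inverse of the perturbed precision matrix in a series, bounds the remainder uniformly over a box, and applies Brouwer's fixed point theorem to a self-map of that box. A further calculation controls the gradient off the support. Fan et al. (2014) and Loh and Wainwright (2017) obtain bounds of this type for concave penalties, and Wytock and Kolter (2013) analyze the conditional model, whose remainder is considerably more involved. General alternatives include contraction arguments (Kuchibhotla, 2018) and coordinatewise expansions (Spokoiny, 2025).

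Our goal is a simpler argument. First, we analyze a single model, since the GeO-GGM is the GeR-GGM with no regulators. Second, an exact identity replaces the series expansion and all higher derivatives. Third, no fixed point theorem is used, and the gradient bound comes from the same inequalities as the error bound. No lemma from the works above is assumed.

The printed theorem cannot be proved verbatim, because it is false (Section 2.3). We prove all of its conclusions under corrected sample size constants, and Section 2.4 lists each difference in the hypotheses.

## 2 | METHODS

### 2.1 | Strategy

Let $\Delta$ be a change in the parameter and $D$ the resulting change in the gradient of the loss. The usual approach bounds the Taylor remainder as a function of $\Delta$ alone. We use the fact that

> *the remainder is exactly bilinear in $\Delta$ and $D$.*

At a stationary point, $D$ is known on the support. Two linear inequalities then show that a stationary point inside a certain box lies in a strictly smaller box. When the noise is switched on gradually, the estimate starts at the truth and moves continuously, so it cannot cross the gap between the boxes.

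#### 2.1.1 | Remarks

Several ingredients are classical. Without regulators, our identity reduces to the resolvent identity. Continuity arguments are a standard tool in differential equations (Tao, 2006, Section 1.3). The view of an estimate as a linearly perturbed minimizer is developed by Spokoiny (2025). Our tail bound follows the calculation of Laurent and Massart (2000), and our treatment of the penalty is the usual one for concave penalties (Fan & Lv, 2011; Zhang, 2010). What we contribute is the bilinear identity for the conditional model and its combination with these tools.

The proof of Yi et al. is in an online supplement that we have not seen. Our comparison of methods is therefore with the standard route described above.

### 2.2 | Assisted estimation

Write $K,\Lambda,\Phi$ for the matrices $\widetilde\Omega_{YY},\Omega_{YY},\Omega_{YX}$ of Yi et al., and put $\Theta=(\Lambda,\Phi)$. Stars denote true values. There are $N=n_1+n_2$ independent subjects with $p$ expressions $Y\sim \mathcal N(0,K^{*-1})$. For $n_2$ of them, $q$ regulators $X$ are also observed, and
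$$Y\mid X\sim \mathcal N(-BX,\Sigma),\qquad \Sigma=\Lambda^{*-1},\quad B=\Sigma\Phi^*.$$
Let $\widetilde S$ be the empirical second moment matrix of $Y$ over all subjects. Let $S_{YY},S_{YX},S_{XX}$ be the empirical second moments over the $n_2$ subjects. The losses and the objective are
$$L_1(K)=-\log\det K+\operatorname{tr}(\widetilde SK),$$
$$L_2(\Theta)=-\log\det\Lambda+\operatorname{tr}(S_{YY}\Lambda)+2\operatorname{tr}(S_{YX}^\top\Phi)+\operatorname{tr}(S_{XX}\Phi^\top\Lambda^{-1}\Phi),$$
$$Q=L_1+L_2+\sum_{i\ne j}\rho\Big(\sqrt{K_{ij}^2+\Lambda_{ij}^2};\lambda_1\Big)+\sum_{i\ne j}\rho(|\Theta_{ij}|;\lambda_2).$$
Here $\rho(t;\lambda)=\int_0^t(\lambda-u/\gamma)_+\,du$ with $\gamma>0$, and the last sum includes all entries of $\Phi$.

Let $\mathcal A=\operatorname{supp}\Theta^*$ and $\mathcal A_1=\operatorname{supp}K^*\cup\operatorname{supp}\Lambda^*$. Let $d$ and $\tilde d$ be their largest numbers of elements in a row. The *hierarchy* is the inclusion $\operatorname{supp}\Lambda^*\subseteq\operatorname{supp}K^*$. Under it, $\mathcal A_1=\operatorname{supp}K^*$ and $\tilde d$ is the degree used by Yi et al. The estimates in their theorem are
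$$\widehat K=\mathop{\arg\min}_{K\succ0,\ \operatorname{supp}K\subseteq\mathcal A_1}L_1(K),\qquad 
\widehat\Theta=\mathop{\arg\min}_{\Lambda\succ0,\ \operatorname{supp}\Theta\subseteq\mathcal A}L_2(\Theta).$$

For a matrix $V$, let $|V|$ be its largest absolute entry. Let $\|V\|_\infty$ and $\|V\|_1$ be its largest absolute row and column sums. Let $\mathcal E$ be the space of matrices $V=(V_Y,V_X)$ of the shape of $\Theta$ with $V_Y$ symmetric, with inner product $\langle U,V\rangle=\operatorname{tr}(U^\top V)$. Setting the entries outside $\mathcal A$ to zero gives $V_{\mathcal A}$, and such matrices form the subspace $\mathcal E_{\mathcal A}$.

Let $H$ be the Hessian of $L_2$ on $\mathcal E$ at $\Theta^*$. Its restriction $H_{\mathcal{AA}}:V\mapsto(HV)_{\mathcal A}$ to $\mathcal E_{\mathcal A}$ is assumed invertible. With maxima over $V\in\mathcal E_{\mathcal A}$, $|V|\le1$, define
$$c_H=\max|H_{\mathcal{AA}}^{-1}V|,\qquad \kappa=\max\big|(HH_{\mathcal{AA}}^{-1}V)_{\mathcal A^c}\big|.$$
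The constants $\kappa_1,\kappa_2,\kappa_3$ of Yi et al. are defined like $\kappa$, with three index sets that cover $\mathcal A^c$. Thus $\kappa\le\max_i\kappa_i$. Our proof uses only $\kappa_i\ge0$.

For the GeO-GGM, put $\Gamma=K^{*-1}\otimes K^{*-1}$ and
$$\kappa_\Sigma=\|K^{*-1}\|_\infty,\qquad\kappa_\Gamma=\|\Gamma_{\mathcal A_1\mathcal A_1}^{-1}\|_\infty,\qquad\tilde\kappa=\|\Gamma_{\mathcal A_1^c\mathcal A_1}\Gamma_{\mathcal A_1\mathcal A_1}^{-1}\|_\infty.$$
Let $\tilde\sigma=\max_i(K^{*-1})_{ii}$ and $\sigma=\max_i\Sigma_{ii}$. For $\tau>2$, set
$$\ell_1=\log(4p^\tau),\quad \ell_2=\log\{4(p\vee q)^\tau\},\quad \varepsilon_1=\sqrt{\ell_1/N},\quad\varepsilon_2=\sqrt{\ell_2/n_2},$$
$$\lambda_0=\min\Big\{\frac{\lambda_1+\lambda_2}{\kappa_1+1},\frac{\lambda_2}{\kappa_2+1},\frac{\lambda_2}{\kappa_3+1}\Big\}.$$
The published conditions are as follows.

**Condition 1.** $|K^*_{ij}|+|\Lambda^*_{ij}|>\{\gamma+\kappa_\Gamma/(\tilde\kappa+1)\}\lambda_1$ for $(i,j)\in\mathcal A_1$.

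**Condition 2.** $|\Theta^*_{ij}|>c_H\lambda_0+\gamma(\lambda_1\vee\lambda_2)$ for $(i,j)\in\mathcal A\setminus\mathcal A_1$.

**Condition 3.** $\max_j(S_{XX})_{jj}\le c_X^2$.

With $c_*=40\sqrt2\,\tilde\sigma$ and $c_*'=\max\{40\sqrt2\,\sigma,2\sqrt2\,c_X\}$, the published tuning requirement is
$$\lambda_1>2(\tilde\kappa+1)c_*\varepsilon_1,\qquad\lambda_0>2c_*'\varepsilon_2.\tag{1}$$
The published sample sizes are $n_2>C_2d^2\ell_2$ and $n_1>\max\{0,C_1\tilde d^2\ell_1-C_2d^2\ell_2\}$, where
$$C_1=\max\{\kappa_\Sigma\kappa_\Gamma,\kappa_\Sigma^3\kappa_\Gamma^2\}^2,\qquad 
C_2=c_H^2\max\{3\|\Sigma\|_\infty,\|\Phi^*\|_1,\|\Sigma\|_\infty\|\Phi^*\|_1^2c_X^2\}^2.$$
The published claim is that, with probability at least $1-p^{2-\tau}-2(p\vee q)^{2-\tau}$, the estimates have the true supports and
$$|\widehat K-K^*|\le2c_*\kappa_\Gamma\varepsilon_1,\qquad|\widehat\Theta-\Theta^*|\le2c_*'c_H\varepsilon_2.\tag{2}$$

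*Remarks:* We have made two notational readings. The printed definition of $c_H$ has $\Omega^*$ where the Hessian is evidently meant. We also read the norms in (2) as entrywise, as in Ravikumar et al. (2011). The example below refutes the row-sum reading as well, since $|V|\le\|V\|_\infty$.

### 2.3 | A small example

Take $p=2$, $q=1$, $\tau=10$ and $n_2=1$. Let $X=\pm1$ be independent of $Y\sim\mathcal N(0,sI_2)$, with $s\ge9$ and $c_X=1$. Then $d=1$, $c_H=s^{-2}$ and $C_2d^2\ell_2=9s^{-2}\log4096<1$. Condition 2 is vacuous. All printed hypotheses hold if we take $\lambda_2$ large, $\lambda_1$ small, and then $n_1$ large.

Here $\widehat\Lambda_{11}=1/(sz^2)$ with $z$ standard normal. The second bound in (2) would give
$$|z^{-2}-1|\le80\sqrt{2\log4096}<327.$$
This fails when $|z|<0.055$, an event of probability greater than $0.04$. The printed theorem allows a failure probability of only $3/256<0.012$.

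Since $s$ can be arbitrarily large, no numerical multiple of $C_2$ repairs the statement. Reading the estimates as penalized ones does not help either. Diagonal entries are unpenalized, so every local minimizer of $Q$ with the true supports has the same $\widehat\Lambda_{11}$.

### 2.4 | Statistical properties

The example exploits the dependence of $C_2$ on the unit of measurement. Our constants do not change when $(Y,X)$ is multiplied by a scalar.

Let $\eta$ and $\tilde\eta$ be the largest eigenvalues of $H_{\mathcal{AA}}^{-1}$ and of $\Gamma_{\mathcal A_1\mathcal A_1}^{-1}$, the latter acting on symmetric matrices. Put $\beta^2=\max_i(BS_{XX}B^\top)_{ii}$ and
$$b=\|\Sigma\|_\infty\big(1+\tfrac12\|B\|_\infty\big),\qquad h=\sigma\max\big\{\sigma+2\beta^2,\ 2\max_j(S_{XX})_{jj}\big\},$$
$$C=144\,b^2\max\{(1+\kappa)^2\eta,\ c_H^2h\},\qquad 
\widetilde C=144\,\kappa_\Sigma^2\max\{(1+\tilde\kappa)^2\tilde\eta,\ \kappa_\Gamma^2\tilde\sigma^2\}.$$
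The next condition is used only to connect the estimates with $Q$.

**Condition 4.** (a) The inequality in Condition 2 also holds at the nonzero off-diagonal entries of $\Lambda^*$. (b) $\lambda_2\ge12\sqrt h\,\varepsilon_2$.

**Theorem 1.** *In the model of Section 2.2, let $\tau>2$, let $H_{\mathcal{AA}}$ be invertible, and suppose that*
$$n_1+n_2>\widetilde C\,\tilde d^{\,2}\ell_1,\qquad n_2>C\,d^2\ell_2.\tag{3}$$
*With probability at least $1-p^{2-\tau}-2(p\vee q)^{2-\tau}$, the estimates $\widehat K$ and $\widehat\Theta$ exist, are unique, and satisfy the following.*

*(I) Their supports are exactly $\mathcal A_1$ and $\mathcal A$. Under the hierarchy, both are the true supports.*

*(II) The bounds (2) hold, in the sharper form*
$$|\widehat K-K^*|\le6\sqrt{\tilde\eta}\,\varepsilon_1\le6\tilde\sigma\kappa_\Gamma\varepsilon_1,\qquad
|\widehat\Theta-\Theta^*|\le6\sqrt\eta\,\varepsilon_2\le6\sigma c_H\varepsilon_2.$$

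*(III) If Conditions 1–4 and (1) also hold, then $(\widehat K,\widehat\Theta)$ is a strict local minimizer of $Q$.*

As in Yi et al., some hypotheses involve the observed regulators. The precise meaning is that the event "the hypotheses hold and a conclusion fails" has probability at most $p^{2-\tau}+2(p\vee q)^{2-\tau}$. The proof is given in the Appendix.

Results (I) and (II) are the published conclusions. They need no signal or tuning condition, and the factor $80\sqrt2$ in (2) has become $6$. Result (III) explains the role of those conditions. It cannot be made global, because the penalty is bounded and $L_1$ is unbounded below when $p>N$.

*Remarks on the sample sizes:* By (A2) below and $\tilde\kappa\le\kappa_\Sigma^2\kappa_\Gamma$,
$$\widetilde C\le576\,\tilde\sigma^2C_1,\qquad C\le4(2+\|B\|_\infty)^2\max\{(1+\kappa)^2\sigma^2,h\}\,C_2.$$
For the GeO-GGM, it therefore suffices to multiply $C_1$ by $c_*^2$. A variance factor of this kind is present in Ravikumar et al. (2011).

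For the GeR-GGM, multiplying $C_2$ by $c_*'^2$ suffices if, for example, $\|B\|_\infty\le2$, $\kappa\le6$ and $h\le50\sigma^2$. In general the change is more than a rescaling, since $C$ involves $\kappa$ and the row sums of $B$, whereas $C_2$ involves the column sums of $\Phi^*$. Because $\|B\|_\infty\le\|\Sigma\|_\infty\|\Phi^*\|_\infty$ and $\beta\le c_X\|B\|_\infty$, the constant $C$ is bounded whenever $\|\Phi^*\|_\infty$ and the model constants of Yi et al. are bounded.

*Remarks on Condition 4:* Neither part can be deleted from (III).

For (a), let $\Phi^*=0$ and $\Lambda^*_{12}\ne0$. Condition 2 is then vacuous, so $\lambda_2$ may be so large that $0<|\widehat\Lambda_{12}|<\gamma\lambda_2$ on the event in the theorem. In this coordinate the loss has zero derivative and the penalty does not.

For (b), use the model of Section 2.3 with $X=\pm20s$, $c_X=20s$ and large samples. Then $\kappa_i\le1$, and $\lambda_2=200\sqrt2\,s\varepsilon_2$ satisfies (1). The derivative of $L_2$ in $\Phi_{11}$ at $\widehat\Theta$ is $2(S_{YX})_{11}\sim\mathcal N(0,1600s^3/n_2)$. Its absolute value exceeds $\lambda_2$ with probability tending to one as $s\to\infty$, which rules out local minimality.

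Part (b) follows from (1) whenever $36h\le c_*'^2$. This covers the standardized case $\sigma,\beta\le1=c_X$, where $36h\le108\sigma$ and $c_*'^2\ge160\sigma$.

## 3 | DISCUSSION

In this article, we have derived the consistency conclusions of Yi et al. (2021) under the corrected sample sizes (3). The nonlinearity of both likelihoods is handled by one identity, (A3), and the estimation argument consists of the two inequalities in (A5). Applying the tail bound directly to the linearized estimate gives the sharper error bounds. Some correction of the printed sample sizes is unavoidable, but we do not claim that $C$ and $\widetilde C$ are the smallest possible constants. Nor does result (III) assert that a particular algorithm finds the local minimizer.

## APPENDIX

### A.1 | One model

Condition on the regulators $x_1,\dots,x_n$, and write $n=n_2$, $L=L_2$, $M=S_{XX}$. In Sections A.1–A.3, $\mathcal A$ may be any index set that contains $\operatorname{supp}\Theta^*$ and is symmetric in its first block. Also, $c_H$ and $\kappa$ may be replaced by upper bounds. The GeO-GGM is then the case $q=0$, $n=N$, $\Lambda^*=K^*$, $\mathcal A=\mathcal A_1$, in which $b=\kappa_\Sigma$, $h=\tilde\sigma^2$ and $C=\widetilde C$.

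Write $L(\Theta)=\langle T,\Theta\rangle+f(\Theta)$ with $T=(S_{YY},2S_{YX})$. The density of $y=(y_1,\dots,y_n)$ is $(2\pi)^{-np/2}e^{-nL/2}$. Differentiating its integral gives the exponential family identities
$$G(\Theta):=\nabla f(\Theta)=-\mathrm E_\Theta T=\big(-\Lambda^{-1}-\Lambda^{-1}\Phi M\Phi^\top\Lambda^{-1},\ 2\Lambda^{-1}\Phi M\big),\qquad\nabla^2f=\tfrac n2\operatorname{Cov}_\Theta T.\tag{A1}$$
So $L$ is convex. The variance of $\langle V,T\rangle$ vanishes exactly when this polynomial in $y$ is constant, a property that does not depend on $\Theta$. As $H_{\mathcal{AA}}$ is invertible, $L$ is strictly convex on its domain in $\mathcal E_{\mathcal A}$.

The score $W=\nabla L(\Theta^*)=T-\mathrm ET$ has covariance $2H/n$. For one subject with conditional mean $\mu=-Bx$,
$$\operatorname{Var}(Y_iY_j)\le2\sigma^2+2\sigma(\mu_i^2+\mu_j^2),\qquad\operatorname{Var}(2Y_ix_j)\le4\sigma x_j^2.$$
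Hence each entry of $W$ has variance at most $2h/n$.

We also have $\sigma^{-2}\le\eta\le c_H$, and therefore
$$1\le\sigma\sqrt\eta,\qquad\sqrt\eta\le\sigma c_H.\tag{A2}$$
The bound $\eta\le c_H$ holds because an operator norm dominates every eigenvalue. For the lower bound, $f(t\Theta^*)+p\log t$ is affine in $t$, so $\langle\Theta^*,H\Theta^*\rangle=p$. On the other hand, $\Lambda^*_{ii}\ge1/\Sigma_{ii}$ gives $\langle\Theta^*,\Theta^*\rangle\ge p/\sigma^2$.

### A.2 | Three lemmas

**Lemma 1.** *Let $\Delta\in\mathcal E_{\mathcal A}$ with $\Lambda^*+\Delta_Y\succ0$. Put $D=G(\Theta^*+\Delta)-G(\Theta^*)$ and $R=D-H\Delta$. Then $|R|\le bd\,|\Delta|\,|D|$.*

*Proof.* Define the bilinear product $U\circ V=(U_YV_Y+\frac12U_XV_X^\top,\ U_YV_X)$. By (A1),
$$\Theta\circ G(\Theta)=(-I,\ 2\Phi M).$$
This is affine in $\Theta$, so its increment from $\Theta^*$ to $\Theta^*+\Delta$ equals its derivative in the direction $\Delta$:
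$$\Theta^*\circ D+\Delta\circ G(\Theta^*)+\Delta\circ D=\Theta^*\circ(H\Delta)+\Delta\circ G(\Theta^*).$$
That is,
$$\Theta^*\circ R=-\Delta\circ D.\tag{A3}$$
Call the right side $F$. Each row of $\Delta$ has at most $d$ nonzero entries, so $|F|\le d|\Delta||D|$. Solving (A3) gives $R_X=\Sigma F_X$ and $R_Y=\Sigma F_Y-\frac12BR_X^\top$. Hence $|R|\le b|F|$. ∎

**Lemma 2.** *Let $\xi=\langle V,W\rangle$ have variance at most $2v^2/n$, where $V\in\mathcal E$ is fixed and $v>0$. For $0<\varepsilon\le1/4$, we have $\Pr(|\xi|>3v\varepsilon)\le2e^{-n\varepsilon^2}$.*

*Proof.* Diagonalizing $\Sigma^{1/2}V_Y\Sigma^{1/2}$, write
$$n\xi=\sum_{k\le n,\,j\le p}\{u_j(z_{kj}^2-1)+2a_{kj}z_{kj}\}$$
with constants $u_j,a_{kj}$ and independent standard normal $z_{kj}$. The variance assumption reads $\sum_{k,j}(u_j^2+2a_{kj}^2)\le nv^2$, and in particular $|u_j|\le v$. For $|su|\le1/4$,
$$\log\mathrm Ee^{s\{u(z^2-1)+2az\}}=-su-\tfrac12\log(1-2su)+\frac{2s^2a^2}{1-2su}\le2s^2(u^2+2a^2).$$
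Taking $s=\pm\varepsilon/v$ gives $\mathrm Ee^{sn\xi}\le e^{2n\varepsilon^2}$. Markov's inequality completes the proof. ∎

**Lemma 3.** *If $n\ge d$, then almost surely any minimizer $\widehat\Theta$ of $L$ on $\mathcal E_{\mathcal A}$ has no zero entry in $\mathcal A$.*

*Proof.* A minimizer satisfies $T_{\mathcal A}=-G(\widehat\Theta)_{\mathcal A}$. A zero entry thus places $T_{\mathcal A}$ in a smooth image of part of a coordinate hyperplane, which is a null set in $\mathcal E_{\mathcal A}$. So it suffices that $T_{\mathcal A}$ has a density. This holds if the derivative of $y\mapsto T_{\mathcal A}$ is onto for almost every $y$.

Suppose $V\in\mathcal E_{\mathcal A}$ is orthogonal to the range of this derivative. Then $V_Yy_k+V_Xx_k=0$ for all $k$. Each row of $V$ gives a linear relation among at most $d\le n$ data columns. For almost every $y$, the expression columns in any such collection are linearly independent modulo the span of its regulator columns. Hence $V_Y=0$, and $V_Xx_k=0$ for all $k$. Then $\langle V,T\rangle$ vanishes identically in $y$, so $\langle V,HV\rangle=0$ and $V=0$. ∎

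### A.3 | The restricted estimate

**Proposition 1.** *Let $\varepsilon>0$ satisfy $Cd^2\varepsilon^2<1$. With probability at least $1-4p(p+q)e^{-n\varepsilon^2}$, the loss $L$ has a unique minimizer $\widehat\Theta$ on $\mathcal E_{\mathcal A}$, and*
$$|\widehat\Theta-\Theta^*|\le6\sqrt\eta\,\varepsilon,\qquad|\nabla L(\widehat\Theta)|\le6\sqrt h\,\varepsilon.$$

*Proof.* Put $\alpha=3\sqrt\eta\,\varepsilon$ and $w=3\sqrt h\,\varepsilon$. The hypothesis says that
$$\theta:=2bd\max\{(1+\kappa)\alpha,\ c_Hw\}<\tfrac12.$$
Since $b\sqrt\eta\ge\sigma\sqrt\eta\ge1$, we have $C\ge144$ and $\varepsilon<1/12$.

*Step 1: the noise.* Let $Z=-H_{\mathcal{AA}}^{-1}W_{\mathcal A}$. Its covariance is $2H_{\mathcal{AA}}^{-1}/n$, so its entries have variance at most $2\eta/n$. The matrix $-HZ$ is the linear regression of $W$ on $W_{\mathcal A}$. The residual $W+HZ$ is uncorrelated with it and vanishes on $\mathcal A$. So the entries of both have variance at most $2h/n$.

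Apply Lemma 2 to $Z$ on $\mathcal A$, to $W+HZ$ on $\mathcal A^c$, and to all of $HZ$. These are $2p(p+q)$ entries in total. With the stated probability,
$$|Z|\le\alpha,\qquad|HZ|\le w,\qquad|W+HZ|\le w.$$
The rest of the proof is deterministic.

*Step 2: the path.* On the box $\{\Delta\in\mathcal E_{\mathcal A}:|\Delta|\le2\alpha\}$ we have $\|\Sigma\Delta_Y\|_\infty\le2\alpha bd<1$, so $\Lambda^*+\Delta_Y\succ0$. For $t\in[0,1]$, let $\Delta_t$ minimize
$$L(\Theta^*+\Delta)-(1-t)\langle W,\Delta\rangle$$
over this box. The minimizer is unique by strict convexity. It is continuous in $t$ by uniqueness and compactness. The gradient of the displayed function is $tW+D$, with $D$ as in Lemma 1. In particular, $\Delta_0=0$.

*Step 3: the gap.* Suppose that $\Delta=\Delta_t$ satisfies $|\Delta|<2\alpha$. Then $(tW+D)_{\mathcal A}=0$. Substituting $D=H\Delta+R$ gives
$$\Delta=tZ-H_{\mathcal{AA}}^{-1}R_{\mathcal A},\qquad D=tHZ+P,\qquad\text{where }P=R-HH_{\mathcal{AA}}^{-1}R_{\mathcal A}.\tag{A4}$$
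The matrix $P$ vanishes on $\mathcal A$, and Lemma 1 gives $|P|\le(1+\kappa)|R|\le\theta|D|$. Therefore
$$|D|\le w+\theta|D|,\qquad|\Delta|\le\alpha+c_Hbd\,|D|\,|\Delta|.\tag{A5}$$
The first inequality gives $|D|\le2w$, and so $|P|\le w$. The second then gives $|\Delta|\le\alpha/(1-\theta)$.

Thus the continuous function $t\mapsto|\Delta_t|$ starts at $0$ and avoids the nonempty interval $(\alpha/(1-\theta),\,2\alpha)$. By the intermediate value theorem, $|\Delta_1|<2\alpha$. So $\widehat\Theta=\Theta^*+\Delta_1$ is an interior minimizer, and by strict convexity it is the unique minimizer of $L$ on $\mathcal E_{\mathcal A}$. Finally, (A4) at $t=1$ gives $\nabla L(\widehat\Theta)=W+D=(W+HZ)+P$, whose entries are at most $2w$ in absolute value. ∎

### A.4 | Proof of Theorem 1

*Results (I) and (II).* By (3), Proposition 1 applies to the GeO-GGM with $\varepsilon=\varepsilon_1$ and, given the regulators, to the GeR-GGM with $\varepsilon=\varepsilon_2$. The failure probabilities are at most $p^{2-\tau}$ and $2(p\vee q)^{2-\tau}$, and we add them. Together with (A2), this proves existence, uniqueness and (II). Since $C,\widetilde C\ge144$, (3) also gives $n_2\ge d$ and $N\ge\tilde d$. Lemma 3 then proves (I).

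*Result (III).* By (1), (2), and Conditions 2 and 4(a), we have $|\widehat\Theta_{ij}|>\gamma(\lambda_1\vee\lambda_2)$ at every off-diagonal $(i,j)\in\mathcal A$. On $\mathcal A_1\setminus\mathcal A$ we have $\Lambda^*_{ij}=0$, so (1), (2) and Condition 1 give $|\widehat K_{ij}|>\gamma\lambda_1$. The function $\rho(\cdot\,;\lambda)$ is constant beyond $\gamma\lambda$. Hence the group penalties on $\mathcal A_1$ and the individual penalties on $\mathcal A$ are constant near $(\widehat K,\widehat\Theta)$. All other penalty terms have argument zero at this point.

Perturb $(\widehat K,\widehat\Theta)$ by a sufficiently small $(U,V)\ne0$, and put
$$\Psi=\lambda_1\sum_{i,j\le p,\ (i,j)\notin\mathcal A_1}\sqrt{U_{ij}^2+V_{ij}^2}+\lambda_2\sum_{(i,j)\notin\mathcal A}|V_{ij}|.$$
Since $\rho(t;\lambda)\ge\frac34\lambda t$ for $0\le t\le\gamma\lambda/2$, the penalty increases by at least $\frac34\Psi$.

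The gradients of $L_1$ and $L_2$ at the estimates vanish on $\mathcal A_1$ and $\mathcal A$, respectively. By Proposition 1, (1) and Condition 4(b), their other entries are bounded by $6\tilde\sigma\varepsilon_1\le\lambda_1/2$ and $6\sqrt h\,\varepsilon_2\le\lambda_2/2$. By convexity, $L_1+L_2$ decreases by at most $\frac12\Psi$.

So $Q$ strictly increases if $\Psi>0$. If $\Psi=0$, the perturbation respects both support constraints and leaves the penalty unchanged. Then $Q$ strictly increases because the restricted minimizers are unique. ∎
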